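\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}

\title{Optimal Control of SDEs with Supercritical Measurable Drift:\\
The HJB Equation for $p\ge d+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
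\maketitle

\begin{abstract}
We consider finite-horizon control of a diffusion in $\R^d$ with additive noise
and zero terminal cost. The drift and the running cost are Borel and are
dominated, uniformly in the action, by a function in $L^p+L^\infty$. For an $L^p$
envelope with $p>d+2$, Du and Wei identified the value function $V$ with the
Sobolev solution of the Hamilton--Jacobi--Bellman (HJB) equation. We treat every
$p\ge d+1$, including the supercritical range $p<d+2$, without any smallness
condition. We prove that $V$ is the unique supersolution which is a supremum of
spatially Lipschitz subsolutions. It belongs to $W^{1,2}_{p/2,\loc}$ and solves
the equation almost everywhere (if $d=1$, this part needs $p>2$). For $p<d+2$ it
is continuous outside a set of zero parabolic Hausdorff measure of dimension
$d+2-p$. For $p\ge d+2$ it is the only bounded Sobolev solution. Examples show
that the thresholds $d+1$ and $d+2$ are sharp, and that for $d\ge2$ and $p<d+2$ so
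are the exponents $p/2$ and $d+2-p$.

For $p\ge d+2$ we also show that the values of the mollified problems converge for
every Borel action set, and we identify their limit.
\end{abstract}

\noindent\textbf{Key words.} supercritical drift, optimal control, HJB equation,
duality, partial regularity

\noindent\textbf{AMS subject classifications.} 93E20, 35Q93, 35B65

\section{Introduction}

The subject of this paper is the controlled stochastic differential equation (SDE)
\begin{subequations}\label{eq:problem}
\begin{equation}\label{eq:state}
\mathrm dX_t=b(t,X_t,\alpha_t)\md t+\sqrt2\md W_t,\qquad X_s=x\in\R^d .
\end{equation}
Each weak control system $\mathbb A$ in the class $\mathfrak A_{s,T}(x)$ described
below has a cost, and minimizing it gives the value function:
\begin{equation}
J(\mathbb A;s,x)=\E\int_s^Tf(t,X_t,\alpha_t)\md t,\qquad
V(s,x)=\inf_{\mathbb A\in\mathfrak A_{s,T}(x)}J(\mathbb A;s,x).
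\end{equation}
\end{subequations}
The coefficients are only Borel, with $|b|+|f|\le\Phi(t,x)$. The associated HJB
equation is
\begin{equation}\label{eq:hjb}
\partial_tu+\Delta u+\inf_{a\in A}\{b(t,x,a)\cdot\nabla u+f(t,x,a)\}=0,
\qquad u(T,\cdot)=0 .
\end{equation}
Du and Wei \cite[Theorem~2.1]{DW} proved that if $\Phi\in L^p$ with $p>d+2$, then
\eqref{eq:hjb} has a unique solution in $W^{1,2}_p$, and that this solution is $V$.
They left weaker integrability conditions open.

The exponent $d+2$ comes from scaling. The $L^p$ norm of $r\Phi(r^2t,rx)$ is
$r^{1-(d+2)/p}\|\Phi\|_{L^p}$, so for $p<d+2$ the drift can dominate the noise on
small scales. Nevertheless, SDEs with drift in $L^{d+1}$ have weak solutions and
satisfy an occupation estimate, while below $d+1$ solutions may fail to exist; see
Krylov \cite{Kr1}. The control problem therefore makes sense in the supercritical
range $d+1\le p<d+2$.

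In that range one cannot solve \eqref{eq:hjb} first and verify afterwards. The
equation may have infinitely many bounded Sobolev solutions, both above and below
$V$, so It\^o's formula fails for them in general. The function $V$ may itself be
discontinuous. Two questions arise: whether $V$ still solves \eqref{eq:hjb} in the
Sobolev sense, and how the equation determines $V$.

Theorem~\ref{thm:main} answers both, for the same control systems as in \cite{DW}
and for $\Phi\in L^p+L^\infty$. For all $p\ge d+1$, the value function is the unique
supersolution that is a supremum of spatially Lipschitz subsolutions. Except
possibly when $(d,p)=(1,2)$, it is a Sobolev solution of class
$W^{1,2}_{p/2,\loc}$. For $p<d+2$ its discontinuities form a set of zero parabolic
Hausdorff measure of dimension $d+2-p$. For $p\ge d+2$ it is continuous, and it is
the only bounded Sobolev solution. The last statement adds the critical exponent
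and bounded coefficients to the uniqueness theorem of \cite{DW}.
Proposition~\ref{prop:sharp} shows that $V$ can be $-\infty$ on an open set when
$p<d+1$, and that uniqueness among Sobolev solutions fails for every $p<d+2$. The
Bellman principle and the sufficiency of feedback controls hold for all $p\ge d+1$
(Theorems~\ref{thm:dpp} and~\ref{thm:feedback}).

The proof works with $V$ directly. A duality argument shows that $V$ is a supremum
of subsolutions and produces optimal relaxed controls. These controls give an exact
formula for the difference between $V$ and its heat resolvent. From the formula we
bound a resolvent approximation of $(\partial_t+\Delta)V$, pointwise, by the square
of a maximal function of $\Phi$. The equation then follows by dominated
convergence.

The second part of the paper concerns mollified coefficients. In \cite{DW} the
mollified values converge to $V$ when $A$ is countable, and need not do so
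otherwise. For $p\ge d+2$ we show that they always converge, to the value of the
problem restricted to a suitable countable set of actions (Theorem~\ref{thm:moll}).

Several recent papers treat control problems with measurable coefficients. De Feo
\cite{dF} studies discounted problems through $L^p$-viscosity solutions, and Criens
\cite{Cr} allows time-independent drifts dominated by a function in $L^d$. The
closest result to our characterization of $V$ is due to Criens, Park and Park
\cite{CPP}. For elliptic Dirichlet problems with an $L^d$-dominated drift, a compact
action set and coefficients continuous in the action, they prove that the value
function is the least $L^p$-viscosity supersolution. The papers \cite{Cr,CPP} allow
a controlled measurable diffusion coefficient, which we do not. Their drifts are
scaling-critical, and their value functions are continuous. For linear equations
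with critical drift see R\"ockner and Zhao \cite{RZ}. Krylov \cite{Kr2} obtains
Sobolev solvability of the linear equation with drift in $L^{d+1}$ under an
additional scale-invariant condition, namely that
$r^{-1}\int|b|^{d+1}$ is small over parabolic cylinders of radius $r$. We impose no
such condition. To our knowledge, no earlier result characterizes the value
function, or proves its Sobolev regularity, for $p<d+2$.

Several tools are borrowed. The basic estimate is Krylov's \cite{Kr1}. Duality
between values and subsolutions goes back to Fleming and Vermes \cite{FV}. The use
of occupation measures and of their extreme points follows Borkar \cite{Bo} and
Bhatt and Borkar \cite{BB}. The term ``envelope solution'' is adapted from
\cite{BCD}. The iteration in Lemma~\ref{lem:pointwise} follows Caffarelli's
perturbation method \cite{Ca}, and the exceptional set is measured as in
\cite{CKN}. Example~\ref{ex:infty} adapts the nonexistence example of \cite{Kr1},
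and Example~\ref{ex:split} uses the splitting mechanism behind the nonuniqueness
example of Zhao \cite{Zh}.

\section*{Preliminaries}

Throughout, $d\ge1$ and
\[
m=d+1,\qquad Q_T=[0,T]\times\R^d,\qquad L=\partial_t+\Delta,\qquad
Y=L^m(Q_T)+L^\infty(Q_T).
\]
The space $Y$ carries the usual norm of a sum, and it contains $L^p+L^\infty$ for
$p\ge m$. For $z=(t,x)$ put $|z|=\max\{|t|^{1/2},|x|\}$. Let $D_r(z)$ be the open
ball and $\mathcal P^\kappa$ the Hausdorff measure for this distance, and set
\[
[h]_{r,z}=\Big(\frac1{|D_r|}\int_{D_r(z)}|h|^m\Big)^{1/m},\qquad
C_r(z)=[t,t+r^2)\times B_r(x).
\]
We write $\CC$ for the bounded continuous functions on $Q_T$ that are Lipschitz in
$x$, uniformly in $t$. Differential inequalities for such functions are meant in
the sense of distributions. Coefficients and envelopes are extended by zero outside
$Q_T$.

Fix a finite Borel function $\Phi\ge0$ in $Y$. Taking $\Phi_0=(\Phi-N_0)^+$ with a
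large constant $N_0$, we can write
\begin{equation}\label{eq:split}
\Phi\le\Phi_0+N_0,\qquad\text{with }\|\Phi_0\|_{L^m}\text{ as small as we wish.}
\end{equation}
A \emph{$\Phi$-process} from $(s,x)$ is a process
\[
X_t=x+\int_s^t\beta_u\md u+\sqrt2\,(W_t-W_s)
\]
on a stochastic basis with a Brownian motion $W$, where $\beta$ is progressively
measurable, a.s.\ integrable in time, and $|\beta_t|\le\Phi(t,X_t)$ for
$\mathrm dt\times\mathrm d\PP$-a.e.\ $(t,\omega)$. The next two lemmas are proved in
Appendix~\ref{app:B}.

\begin{lemma}[Krylov estimates]\label{lem:krylov}
Let $X$ be a $\Phi$-process from $(s,x)$.

{\rm(i)} For $h\in Y$,
\[
\E\Big(\int_s^T|h(t,X_t)|\md t\Big)^2\le C\|h\|_Y^2,\qquad
\E\sup_{s\le t\le T}|X_t-x|\le C,
\]
where $C$ depends only on $d$, $T$, $N_0$ and a bound for $\|\Phi_0\|_{L^m}$.

{\rm(ii)} Suppose that $\eps:=r[\Phi]_{r,z}\le1$. Let $\sigma$ be a stopping time
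with $(\sigma,X_\sigma)\in\overline{D_{r/2}(z)}$, and let $\tau$ be the next exit
time of $(t,X_t)$ from $D_r(z)$. For Borel $h$ and $\lambda>0$,
\[
\E\Big[\int_\sigma^\tau|h(t,X_t)|\md t\,\Big|\,\F_\sigma\Big]\le Cr^2[h]_{r,z},\qquad
\E\big[e^{-\lambda(\tau-\sigma)}\,\big|\,\F_\sigma\big]
\le C\big(e^{-cr\sqrt\lambda}+\eps\big),
\]
where $c,C>0$ depend only on $d$.
\end{lemma}

\begin{lemma}[It\^o inequality]\label{lem:ito}
Let $X$ be a $\Phi$-process from $(s,x)$. Let $D$ be $[s,T)\times\R^d$ or a cylinder
$C_r(s,x)\subset Q_T$, and let $\tau$ be the exit time of $(t,X_t)$ from $D$. If
$w\in\CC$, $g\in Y$ and $Lw\ge g$ in the interior of $D$, then
\[
w(t\wedge\tau,X_{t\wedge\tau})
-\int_s^{t\wedge\tau}\big(g(u,X_u)+\beta_u\cdot\nabla w(u,X_u)\big)\md u,
\qquad s\le t\le T,
\]
is a submartingale.
\end{lemma}

\subsection*{Problem Formulation}

The action set $A$ is a nonempty Borel subset of a Polish space.

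\begin{condition}\label{ass}
The map $(b,f):Q_T\times A\to\R^d\times\R$ is Borel. For some $p\in[d+1,\infty)$
there is a finite Borel function $\Phi\in L^p(Q_T)+L^\infty(Q_T)$ such that
$|b(z,a)|+|f(z,a)|\le\Phi(z)$ for all $z$ and $a$.
\end{condition}

As in \cite{DW}, an element of $\mathfrak A_{s,T}(x)$ consists of a stochastic
basis, a Brownian motion $W$, a progressively measurable $A$-valued process
$\alpha$, and a continuous adapted solution $X$ of \eqref{eq:state} on $[s,T]$. The
state is part of the system, because a control need not determine its law. By
Lemma~\ref{lem:krylov} the costs are uniformly bounded. Theorem~\ref{thm:feedback}
will show that $\mathfrak A_{s,T}(x)$ is nonempty.

Let $\Gamma(z)=\{(b,f)(z,a):a\in A\}$, let $K(z)$ be its closed convex hull, and put
\[
H(z,P)=\inf_{a\in A}\{b(z,a)\cdot P+f(z,a)\},\qquad \HH[u]=Lu+H(\cdot,\nabla u).
\]
The function $H(z,\cdot)$ is concave and $\Phi(z)$-Lipschitz, and
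$|H(z,0)|\le\Phi(z)$. For each rational $\xi\in\R^{d+1}$, the function
$z\mapsto\inf_a(b,f)(z,a)\cdot\xi$ is universally measurable, so it is Borel off a
Borel null set. We set $b=f=0$ on the union of these null sets. By
Lemma~\ref{lem:krylov} this changes no system and no cost. Now $H$ is Borel and $K$
has a Borel graph. By \emph{measurable selection} we mean the Jankov--von Neumann
theorem \cite[Proposition~7.49]{BS}, followed by a modification on a Lebesgue null
set that makes the selector Borel.

A \emph{relaxed system} is a $\Phi$-process $X$ with drift $\beta$, together with a
progressively measurable real process $\gamma$, such that
$(\beta_t,\gamma_t)\in K(t,X_t)$ a.e. Its cost is $\E\int_s^T\gamma_t\md t$. Every
admissible system is a relaxed system, and every relaxed system satisfies
\begin{equation}\label{eq:relaxed}
|\beta_t|+|\gamma_t|\le\Phi(t,X_t),\qquad
\gamma_t+\beta_t\cdot P\ge H(t,X_t,P)\quad\text{for all }P\in\R^d .
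\end{equation}

Section~\ref{sec:hjb} states and proves the results on the HJB equation, and
Section~\ref{sec:moll} treats mollification. Appendix~\ref{app:A} contains a barrier
and a comparison principle. Appendix~\ref{app:B} contains the proofs of the two
lemmas above and the counterexamples.

\section{Value Function, HJB Equation, and Bellman Principle}\label{sec:hjb}

\subsection{Main Results}

We use two notions of solution.

\begin{definition}\label{def}
(a) A \emph{Sobolev solution} of \eqref{eq:hjb} is a bounded measurable function
$u$ on $Q_T$ whose extension by zero to $t>T$ satisfies $\nabla u\in L^2_\loc$ and
$\HH[u]=0$, in the sense of distributions, on $(0,\infty)\times\R^d$.

(b) A \emph{Lipschitz subsolution} is a function $w\in\CC$ with $\HH[w]\ge0$ and
$w(T,\cdot)\le0$. A \emph{supersolution} is a bounded lower semicontinuous function
$u$ on $Q_T$ with $u(T,\cdot)\ge0$ and the following property: if
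$C_r(z)\subset Q_T$, $\phi\in\CC$, and $\HH[\phi]\ge\delta$ in the interior of
$C_r(z)$ for a constant $\delta>0$, then $u-\phi$ does not attain its minimum over
$\overline{C_r(z)}$ at $z$.

(c) An \emph{envelope solution} is a supersolution that is the pointwise supremum
of some family of Lipschitz subsolutions.
\end{definition}

The condition in (b) is the usual viscosity condition, with test functions from
$\CC$. The class in (a) contains the $W^{1,2}_p(Q_T)$ solutions of \cite{DW}, and
Lemma~\ref{lem:boot} shows that its members have second derivatives when $p>2$.
Below, $W^{1,2}_q$ is the space of functions with $u$, $\nabla u$, $D^2u$,
$\partial_tu\in L^q$. Local regularity of $V$ is asserted on bounded subsets of
$Q_T$, including the times $0$ and $T$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[\rm i)] Equation \eqref{eq:hjb} has exactly one envelope solution, namely $V$.
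Moreover, $V$ is the supremum of all Lipschitz subsolutions and the least
supersolution.
\item[\rm ii)] If $p>2$, which is automatic for $d\ge2$, then $V$ is a Sobolev
solution, $V\in W^{1,2}_{p/2,\loc}$, and $\nabla V\in L^p_\loc$.
\item[\rm iii)] If $p<d+2$, there is a set $\Sigma$ with
$\mathcal P^{d+2-p}(\Sigma)=0$ such that $V(z')-V(z)=O(|z'-z|^\nu)$ as $z'\to z$,
for every $z\notin\Sigma$ and every $\nu<1$.
\item[\rm iv)] If $p\ge d+2$, then $V$ is continuous and every Sobolev solution
equals $V$ a.e. Furthermore, $V\in W^{1,2}_{q,\loc}$ for all $q<d+2$, and for $q=p$
if $p>d+2$.
\end{enumerate}
\end{theorem}

The examples in Appendix~\ref{app:B} prove the following.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $T=2$.
\begin{enumerate}
\item[\rm a)] For each $p<d+1$ there are coefficients with $\Phi\in L^p+L^\infty$ for
which $V=-\infty$ on $[0,1)\times\R^d$.
\item[\rm b)] For each $p\in[d+1,d+2)$ there are coefficients with $\Phi\in L^p$ and
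infinitely many Sobolev solutions. There are also such coefficients for which $V$
has no continuous version.
\item[\rm c)] For $d\ge2$ and $p\in[d+1,d+2)$, the exponents $p/2$ and $p$ in
{\rm ii)} cannot be increased, and the dimension $d+2-p$ in {\rm iii)} cannot be
decreased.
\item[\rm d)] For $p=d+2$, the function $V$ need not belong to $W^{1,2}_{d+2,\loc}$.
\end{enumerate}
\end{prop}

The control-theoretic consequences hold in the whole range $p\ge d+1$.

\begin{theorem}[Principle of optimality]\label{thm:dpp}
Let Assumption~\ref{ass} hold and $(s,x)\in Q_T$. For any choice of a stopping time
$\tau$ with values in $[s,T]$ on each admissible system,
\[
V(s,x)=\inf_{\mathbb A\in\mathfrak A_{s,T}(x)}
\E\Big[\int_s^\tau f(t,X_t,\alpha_t)\md t+V(\tau,X_\tau)\Big].
\]
\end{theorem}

A \emph{closed-loop system} for a Borel map $\theta:Q_T\to A$ is an admissible
system with $\alpha_t=\theta(t,X_t)$.

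\begin{theorem}[Feedback controls]\label{thm:feedback}
Let Assumption~\ref{ass} hold and $(s,x)\in Q_T$.
\begin{enumerate}
\item[\rm(i)] Every Borel $\theta$ has a closed-loop system starting from $(s,x)$.
\item[\rm(ii)] For $\eps\in(0,1)$ there are a Borel $\theta$ and a closed-loop system
for $\theta$ with $J\le V(s,x)+C\eps$.
\item[\rm(iii)] If $p\ge d+2$ and
$b(\cdot,\theta)\cdot\nabla V+f(\cdot,\theta)\le H(\cdot,\nabla V)+\eps$ a.e., then
every closed-loop system for $\theta$ satisfies $J\le V(s,x)+\eps(T-s)$.
\end{enumerate}
\end{theorem}

In (ii) the feedback may depend on $(s,x)$, and the bound concerns one suitably
chosen solution of the closed-loop equation.

\subsection{Proof of Theorem~\ref{thm:main} i): Duality}\label{sec:dual}

Let $\underline V$ be the supremum of all Lipschitz subsolutions.
Lemma~\ref{lem:barrier} with $h=\Phi$ gives such a subsolution that vanishes at
$t=T$. Hence $\underline V$ is bounded below and $\underline V(T,\cdot)=0$.

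Suppose that $w\in\CC$, $g\in Y$, and $\HH[w]\ge g$ in a domain as in
Lemma~\ref{lem:ito}. That lemma and \eqref{eq:relaxed} show that, for every relaxed
system,
\begin{equation}\label{eq:submart}
w(t\wedge\tau,X_{t\wedge\tau})+\int_s^{t\wedge\tau}\big(\gamma_u-g(u,X_u)\big)\md u
\quad\text{is a submartingale.}
\end{equation}
In particular, every relaxed system from $(s,x)$ costs at least $\underline V(s,x)$.

\begin{prop}\label{prop:dual}
Let $z_0=(s,x)$ with $s<T$. There are a Borel map $k=(\bar b,\bar f)$ and a relaxed
system from $z_0$ of cost $\underline V(z_0)$ such that
$(\beta_t,\gamma_t)=k(t,X_t)\in\overline{\Gamma(t,X_t)}$ a.e.
\end{prop}

\begin{proof}
\emph{Step 1: a Lagrange multiplier.} For $h\in Y$ set
\[
S(h)=\sup\{w(z_0):w\in\CC,\ \HH[w]+h\ge0,\ w(T,\cdot)\le0\}.
\]
The function $S$ is concave and nondecreasing, and $S(0)=\underline V(z_0)$.
Lemma~\ref{lem:barrier}, applied to $|h|+\Phi$, gives $S(h)\ge-C(1+\|h\|_Y)$.

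For an upper bound, let $w$ be a competitor, so that
$Lw\ge-|h|-\Phi-\Phi|\nabla w|$. The bounded drift
$\Phi\one_{\{\Phi\le n\}}\nabla w/|\nabla w|$, with $0/0=0$, defines a
$\Phi$-process by Girsanov's theorem. Lemmas~\ref{lem:ito} and~\ref{lem:krylov} give
\[
w(z_0)\le C\big(\|h\|_Y+\|\Phi\|_Y
+\|\nabla w\|_\infty\|\Phi\one_{\{\Phi>n\}}\|_Y\big).
\]
The last term vanishes as $n\to\infty$, so $|S(h)|\le C(1+\|h\|_Y)$.

It follows that $S$ is continuous and has a supergradient $\Lambda\in Y^*$ at $0$.
Monotonicity gives $\Lambda\ge0$. Let $\mathcal T$ be the space of smooth functions
on $Q_T$ that are bounded with all their derivatives and vanish at $t=T$. Each
$\phi\in\mathcal T$ competes in $S(-\HH[\phi])$. Therefore
\begin{equation}\label{eq:multiplier}
\phi(z_0)+\Lambda(\HH[\phi])\le\underline V(z_0),\qquad\phi\in\mathcal T .
\end{equation}

On $L^m$ the functional $\Lambda$ is integration against some $\rho\ge0$ in
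$L^{m/d}$. For $R\ge1$ let $\chi_R:\R^d\to[0,1]$ be smooth, zero on $B_R$, equal to
one off $B_{2R}$, with $|\nabla\chi_R|+|\Delta\chi_R|\le C/R$. Take $R>|x|$ and
$\phi=-n(T-t)\chi_R$ in \eqref{eq:multiplier}, divide by $n$, and let $n\to\infty$.
This gives
\[
\Lambda(\chi_R)\le T\Lambda(|\Delta\chi_R|+\Phi|\nabla\chi_R|)\le C/R .
\]
So $\Lambda(h)=\lim_R\int\rho h(1-\chi_R)$ for bounded $h$. Hence $\rho\in L^1$, and
$\Lambda(h)=\int\rho h$ for every $h\in Y$.

\emph{Step 2: an optimal occupation triple.} The measurable selections
$k=(\bar b,\bar f)$ of $K$ form a closed convex subset of $L^1(\rho\md z)$. It is
dominated by $\Phi$, so it is weakly compact. By measurable selection,
$\int\rho H(\cdot,\nabla\phi)=\min_k\int\rho(\bar b\cdot\nabla\phi+\bar f)$. The
expression
\[
\phi(z_0)+\int\rho\,(L\phi+\bar b\cdot\nabla\phi+\bar f)
\]
is affine in $\phi$, and affine and weakly continuous in $k$. By the minimax theorem
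and \eqref{eq:multiplier}, there is one $k$ for which it is at most
$\underline V(z_0)$ for all $\phi\in\mathcal T$. Since $\mathcal T$ is a linear
space, $(j,c)=\rho k$ satisfies $\int c\le\underline V(z_0)$ and
\begin{equation}\label{eq:fp}
\phi(z_0)+\int(\rho L\phi+j\cdot\nabla\phi)=0,\qquad\phi\in\mathcal T .
\end{equation}

Let $\mathcal O$ be the set of all triples $(\rho,j,c)$ in $L^1(Q_T)$ that satisfy
\eqref{eq:fp}, $\rho\ge0$, and $(j,c)\in\rho K$ a.e. Every relaxed system from $z_0$
defines an element of $\mathcal O$ through
\begin{equation}\label{eq:triple}
\int h\,(\rho,j,c)=\E\int_s^Th(t,X_t)\,(1,\beta_t,\gamma_t)\md t .
\end{equation}
Here the densities exist by Lemma~\ref{lem:krylov}, and the constraint holds because
$K(z)$ is closed and convex.

Conversely, let $(\rho,j,c)\in\mathcal O$. Testing \eqref{eq:fp} with functions of
$t$ shows that $\rho(t,\cdot)$ has mass $\one_{\{t>s\}}$ for a.e.\ $t$. Thus
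$\rho(t,y)\md y$, $t\ge s$, has a narrowly continuous version that starts at
$\delta_x$ and solves the Fokker--Planck equation with drift $j/\rho$. The
superposition principle \cite[Theorem~2.5]{Tr} states that such a curve of
probability measures is the family of marginals of a solution of the martingale
problem, provided that the coefficients are integrable against
$\rho\md y\md t$. This holds since $j\in L^1$. We obtain a relaxed system satisfying
\eqref{eq:triple}, with $(\beta_t,\gamma_t)=((j,c)/\rho)(t,X_t)$.

Consequently $\int c\ge\underline V(z_0)$ on $\mathcal O$. Also, by
Lemma~\ref{lem:krylov}, the densities $\rho$ are bounded in $L^{m/d}$ and tight.
Since $|j|+|c|\le(\Phi_0+N_0)\rho$, the triples are uniformly integrable and tight.
The set $\mathcal O$ is convex and closed, so it is weakly compact in $L^1$. Its face
$\{\int c=\underline V(z_0)\}$ is nonempty, and by the Krein--Milman theorem it
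contains an extreme point $(\rho,j,c)$ of $\mathcal O$. Let $k$ be a Borel selection
of $K$ with $(j,c)=\rho k$, and let $X$ be the corresponding process.

\emph{Step 3: $k$ takes extreme values.} By measurable selection there is a Borel map
$v=(v_1,v_2)$ into $\R^d\times\R$ with $|v|\le1$ and $k\pm v\in K$ a.e., such that
$v(z)\ne0$ at a.e.\ $z$ where $k(z)$ is not an extreme point of $K(z)$. Put
\[
Z_t=\frac1{2\sqrt2}\int_s^{t\wedge\tau}v_1(u,X_u)\cdot\mathrm dW_u,
\]
where $\tau$ is the minimum of $T$ and the first time at which $|Z|$ reaches $1/2$.
Let $\PP^\pm=(1\pm Z_T)\PP$. By Girsanov's theorem, under $\PP^\pm$ the process $X$
is a relaxed system with
\[
(\beta^\pm_t,\gamma^\pm_t)=k(t,X_t)\pm\frac{\one_{\{t<\tau\}}}{2(1\pm Z_t)}\,v(t,X_t);
\]
note that the scalar factor lies in $[0,1]$. Let $\rho_\tau$ be the occupation
density of $(t,X_t)$ before $\tau$ under $\PP$. The triples of the two systems satisfy
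\[
\rho^++\rho^-=2\rho,\qquad (j^\pm,c^\pm)=\rho^\pm k\pm\tfrac12\rho_\tau v .
\]
Their midpoint is $(\rho,j,c)$, so extremality forces $\rho^\pm=\rho$ and
$\rho_\tau v=0$. Then $Z\equiv0$, hence $\tau=T$ and $\rho v=0$. Thus $k(z)$ is an
extreme point of $K(z)$ for a.e.\ $z$ with $\rho(z)>0$. Since $K(z)$ is the convex
hull of the compact set $\overline{\Gamma(z)}$, its extreme points lie in
$\overline{\Gamma(z)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback} {\rm(i)} and {\rm(ii)}]
For (i), apply Proposition~\ref{prop:dual} to the problem with a single action and
coefficients $(b,f)(z,\theta(z))$.

For (ii), take the system of Proposition~\ref{prop:dual}. Select a Borel $\theta$
with $|(b,f)(z,\theta(z))-k(z)|\le\eps$ for a.e.\ $z$ in $\{\rho>0\}$. Changing the
drift from $\bar b$ to $b(\cdot,\theta)$ by Girsanov's theorem gives a closed-loop
system. The density $\mathcal Z$ satisfies $\E(\mathcal Z-1)^2\le C\eps^2$. By
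Lemma~\ref{lem:krylov}(i) and the Cauchy--Schwarz inequality,
\[
J\le\E\Big[\mathcal Z\int_s^T\bar f(t,X_t)\md t\Big]+\eps T\le\underline V(s,x)+C\eps .
\]
Since $\underline V\le V$, this proves (ii), and it also proves that $V=\underline V$.
\end{proof}

We call a relaxed system \emph{optimal} if its cost is $V(s,x)$. By
Proposition~\ref{prop:dual}, there is one from every initial point.

\begin{proof}[Proof of Theorem~\ref{thm:dpp}]
By Lindel\"of's theorem, $V=\sup_iw_i$ for a sequence of Lipschitz subsolutions. For
any relaxed system, $\max_{i\le n}w_i(t,X_t)+\int_s^t\gamma_u\md u$ is a maximum of
continuous submartingales by \eqref{eq:submart}, hence a submartingale. Optional
sampling and monotone convergence give
\begin{equation}\label{eq:dpp}
V(s,x)\le\E\Big[\int_s^\tau\gamma_t\md t+V(\tau,X_\tau)\Big]\le\E\int_s^T\gamma_t\md t .
\end{equation}
Now take the infimum over admissible systems.
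\end{proof}

For an optimal relaxed system both inequalities in \eqref{eq:dpp} are equalities,
whatever the stopping time.

\begin{proof}[Proof of Theorem~\ref{thm:main} {\rm i)}]
The function $V=\underline V$ is bounded and lower semicontinuous. Let $\phi$,
$\delta$ and $C_r(z)$ be as in Definition~\ref{def}(b), with $z=(s,x)$. Take an
optimal relaxed system from $z$ and its exit time $\tau>s$ from $C_r(z)$. By
\eqref{eq:submart} and the equality in \eqref{eq:dpp},
\[
(V-\phi)(z)\ge\E(V-\phi)(\tau,X_\tau)+\delta\,\E(\tau-s).
\]
So $z$ is not a minimum point, and $V$ is an envelope solution. By
Lemma~\ref{lem:comparison}, every supersolution is at least $\underline V$. Every
envelope solution is at most $\underline V$ by definition, so it equals $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} ii)--iv): Resolvent Approximation}

Since the coefficients vanish outside $Q_T$, we may regard $V$ as a bounded function
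on $\R^{1+d}$ that is zero for $t\ge T$. The results of Section~\ref{sec:dual} apply
on every bounded time interval containing $[0,T]$. In
Lemmas~\ref{lem:caloric}--\ref{lem:generator}, constants depend only on $d$,
$\sup|V|$ and the displayed parameters.

For a bounded Borel function $g$ and $\lambda>0$, let
\[
g^\lambda(t,\cdot)=\lambda\int_0^\infty e^{-\lambda u}e^{u\Delta}g(t+u,\cdot)\md u .
\]
This function is continuous, and
\[
|g^\lambda|\le\sup|g|,\qquad|\nabla g^\lambda|\le C\sqrt\lambda\sup|g|,\qquad
Lg^\lambda=\lambda(g^\lambda-g).
\]
An \emph{affine} function will mean $l(t,y)=c+P\cdot y$. The same formula applies
to it and gives $l^\lambda=l$.

\begin{lemma}[Resolvent identity]\label{lem:resolvent}
Let $D$ be a parabolic ball, $z=(s,x)\in D$, and $g=(V-l)\one_{\overline D}$, where
$l$ is affine with slope $P$. For every relaxed system from $z$, with exit time
$\tau$ from $D$,
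\begin{equation}\label{eq:resolvent}
\begin{aligned}
(g-g^\lambda)(z)\le\E\Big[&e^{-\lambda(\tau-s)}(g-g^\lambda)(\tau,X_\tau)\\
&+\int_s^\tau e^{-\lambda(t-s)}
\big(\gamma_t+\beta_t\cdot P+\beta_t\cdot\nabla g^\lambda(t,X_t)\big)\md t\Big].
\end{aligned}
\end{equation}
Equality holds for an optimal system.
\end{lemma}

\begin{proof}
Apply \eqref{eq:dpp} at $\tau\wedge(s+u)$, subtract the identity for the expectation
of $l$ at that time, and integrate against $\lambda e^{-\lambda u}\md u$. This gives
\[
g(z)\le\E\Big[e^{-\lambda(\tau-s)}g(\tau,X_\tau)+\int_s^\tau e^{-\lambda(t-s)}
\big(\gamma_t+\beta_t\cdot P+\lambda g(t,X_t)\big)\md t\Big],
\]
with equality for an optimal system. Lemma~\ref{lem:ito}, applied to
$\pm e^{-\lambda(t-s)}g^\lambda$, gives
\[
g^\lambda(z)=\E\Big[e^{-\lambda(\tau-s)}g^\lambda(\tau,X_\tau)
+\int_s^\tau e^{-\lambda(t-s)}
\big(\lambda g(t,X_t)-\beta_t\cdot\nabla g^\lambda(t,X_t)\big)\md t\Big].
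\]
Subtract the second relation from the first.
\end{proof}

\begin{lemma}[Caloric approximation]\label{lem:caloric}
For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Suppose that
$\eps:=r[\Phi]_{r,z}\le1$, and let $l$ be affine with slope $P$. Then there is a
solution of $Lh=0$ in $D_{r/2}(z)$ such that
\[
\sup_{D_{r/2}(z)}|V-l-h|\le(\eta+C_\eta\eps)\sup_{\overline{D_r(z)}}|V-l|
+C_\eta\eps r(1+|P|).
\]
\end{lemma}

\begin{proof}
Take $D=D_r(z)$, $g=(V-l)\one_{\overline D}$, $N=\sup|g|$, and $\lambda=n^2r^{-2}$
with $n\ge1$. Use the equality in \eqref{eq:resolvent} at each point of $D_{r/2}(z)$.
By \eqref{eq:relaxed} and Lemma~\ref{lem:krylov}(ii),
\[
|g-g^\lambda|\le\delta:=CN(e^{-cn}+n\eps)+C\eps r(1+|P|)\qquad\text{on }D_{r/2}(z).
\]
Thus $|Lg^\lambda|\le\lambda\delta$ there. Add to $g^\lambda$ the backward heat
potential of $\one_{D_{r/2}(z)}Lg^\lambda$, which is at most
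$r^2\lambda\delta=n^2\delta$ in absolute value. The sum $h$ solves $Lh=0$ in
$D_{r/2}(z)$, and $|g-h|\le(1+n^2)\delta$ there. Choose $n$ so that
$C(1+n^2)e^{-cn}\le\eta$.
\end{proof}

Define the maximal function
\[
M(z)=1+\sup_{0<r\le1}[\Phi]_{r,z}.
\]

\begin{lemma}[Pointwise regularity]\label{lem:pointwise}
Let $z=(s,x)$.

{\rm(a)} If $r[\Phi]_{r,z}\to0$ as $r\to0$, then $V(z')-V(z)=O(|z'-z|^\nu)$ for every
$\nu<1$.

{\rm(b)} If $M=M(z)<\infty$, there is $P=P(z)$ with $|P|\le CM$ such that, for all
$z'=(t',x')$,
\begin{equation}\label{eq:taylor}
|V(z')-V(z)-P\cdot(x'-x)|\le C\min\big\{M|z'-z|,\ (M|z'-z|)^{3/2}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
We use the interior estimates for a bounded solution of $Lh=0$ in $D_{r/2}(z)$.
They give $r|\nabla h(z)|\le C_0\sup|h|$ and, on $\overline{D_{\vartheta r}(z)}$ with
$\vartheta\le1/4$,
\[
|h-h(z)|\le C_0\vartheta\sup|h|,\qquad
|h-h(z)-\nabla h(z)\cdot(x'-x)|\le C_0\vartheta^2\sup|h| .
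\]

(a) Let $\omega(r)=\sup_{\overline{D_r(z)}}|V-V(z)|$. Apply Lemma~\ref{lem:caloric}
with $l=V(z)$ and call its error bound $\delta$. Then
$\omega(\vartheta r)\le2\delta+C_0\vartheta(\omega(r)+\delta)$. Choose $\vartheta$
with $C_0\vartheta\le\vartheta^\nu/2$, and then $\eta$ small. For all small $r$ we
get $\omega(\vartheta r)\le\vartheta^\nu\omega(r)+r$. Iteration gives
$\omega(r)=O(r^\nu)$.

(b) Put $r_k=\vartheta^k\eps_0/M$, with $\vartheta$ and $\eps_0\le1$ to be chosen.
Then $r_k[\Phi]_{r_k,z}\le\eps_0\vartheta^k$. Start from $l_0=0$. Given $l_k$ with
slope $P_k$, let $h$ be the function of Lemma~\ref{lem:caloric} at scale $r_k$, and
set $l_{k+1}=l_k+h(z)+\nabla h(z)\cdot(x'-x)$. Write
\[
a_k=r_k^{-1}\sup_{\overline{D_{r_k}(z)}}|V-l_k|,\qquad
\delta_k=(\eta+C_\eta\eps_0)a_k+C_\eta\eps_0\vartheta^k(1+|P_k|).
\]
The interior estimates give
\[
a_{k+1}\le\delta_k/\vartheta+C_0\vartheta(a_k+\delta_k),\qquad
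|P_{k+1}-P_k|\le C_0(a_k+\delta_k).
\]
Fix $\vartheta$ with $C_0\vartheta\le\vartheta^{1/2}/2$, and then fix $\eta$ small.
For all small $\eps_0$, with $C$ independent of $\eps_0$,
\[
a_{k+1}\le\vartheta^{1/2}a_k+C\eps_0\vartheta^k(1+|P_k|),\qquad
|P_{k+1}-P_k|\le Ca_k+C\eps_0\vartheta^k(1+|P_k|).
\]
With $\Pi_k=1+\max_{i\le k}|P_i|$, these imply
\[
a_k\le\vartheta^{k/2}(a_0+C\eps_0\Pi_k),\qquad\Pi_{k+1}\le1+Ca_0+C\eps_0\Pi_k .
\]
Fix $\eps_0$ with $C\eps_0\le1/2$. Since $a_0\le M\sup|V|/\eps_0$, we obtain
$\Pi_k\le CM$ and $a_k+|P_{k+1}-P_k|\le CM\vartheta^{k/2}$. Hence $P_k$ converges to
some $P$ with $|P|\le CM$. On $\overline{D_{r_k}(z)}$ the left side of
\eqref{eq:taylor} is at most $CMr_k\vartheta^{k/2}\le C(Mr_k)^{3/2}$. This proves
\eqref{eq:taylor} for $|z'-z|\le\eps_0/M$. For larger distances it follows from the
bounds on $V$ and $P$.
\end{proof}

The next lemma is the main estimate.

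\begin{lemma}\label{lem:generator}
If $M=M(z)<\infty$, then
\begin{equation}\label{eq:M2}
\sup_{\lambda>0}\lambda\,|V(z)-V^\lambda(z)|\le CM^2 .
\end{equation}
Suppose in addition that $[H(\cdot,P')-H(z,P')]_{r,z}\to0$ as $r\to0$ for every
rational $P'$. Then $\lambda(V-V^\lambda)(z)\to H(z,P(z))$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Let $z=(s,x)$, $P=P(z)$, $\varrho=\lambda^{-1/2}$, and $R=\eps_1/M$ with a small
constant $\eps_1=\eps_1(d)\le1$. If $\varrho\ge R$, then \eqref{eq:M2} holds because
$V$ is bounded. So assume that $\varrho<R$.

\emph{Step 1: an averaging inequality.} Choose $n$ with
$2^{-n}R\in(\varrho/2,\varrho]$, and put $r_k=2^{k-n}R$ for $0\le k\le n$. For a
relaxed system from $z$, let $\tau_k$ be the exit time from $D_{r_k}(z)$. Put
$\tau_{-1}=s$ and $\tau=\tau_n$. By Lemma~\ref{lem:krylov}(ii),
\[
\E\big[e^{-\lambda(\tau_k-\tau_{k-1})}\,\big|\,\F_{\tau_{k-1}}\big]
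\le C\big(e^{-c2^{k-1}}+\eps_1\big)\le\tfrac1{16}
\]
for $k\ge k_0(d)$, if $\eps_1$ is small. Thus $\E e^{-\lambda(\tau_k-s)}\le C16^{-k}$.
Split $[s,\tau]$ at the times $\tau_k$, and use Lemma~\ref{lem:krylov}(ii) and
$\lambda r_k^2\le4^k$. For every Borel $h$ we get
\begin{equation}\label{eq:average}
\lambda\,\E\int_s^\tau e^{-\lambda(t-s)}|h(t,X_t)|\md t
\le C\sum_{k=0}^n4^{-k}[h]_{r_k,z}.
\end{equation}

\emph{Step 2: the error terms.} Apply Lemma~\ref{lem:resolvent} with $D=D_R(z)$ and
$l=V(z)+P\cdot(x'-x)$. By \eqref{eq:taylor}, we have $|g|\le C$ and
$|g(z')|\le C(M|z'-z|)^{3/2}$, while $|V-l|(z')\le C(M|z'-z|)^3$ outside $D$. The
kernel of $g\mapsto g^\lambda$ lives at the parabolic scale $\varrho$, and it and its
gradient have finite moments of all orders. Therefore
\begin{gather*}
\big|(V-V^\lambda)(z)-(g-g^\lambda)(z)\big|\le C(M\varrho)^3,\\
|\nabla g^\lambda|\le C\varrho^{-1}(2^kM\varrho)^{3/2}\quad\text{on }D_{r_k}(z).
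\end{gather*}
Multiply \eqref{eq:resolvent} by $\lambda$. The boundary term is at most
$C\lambda16^{-n}\le CM^2(M\varrho)^2$ in absolute value. By \eqref{eq:average}, the
term containing $\nabla g^\lambda$ is at most
\[
C\sum_k4^{-k}M\varrho^{-1}(2^kM\varrho)^{3/2}\le CM^2(M\varrho)^{1/2}.
\]
These bounds are uniform over relaxed systems, and \eqref{eq:resolvent} is an
equality for one of them. Hence
\begin{equation}\label{eq:key}
\lambda(V-V^\lambda)(z)=\inf\ \lambda\,\E\int_s^\tau e^{-\lambda(t-s)}
(\gamma_t+\beta_t\cdot P)\md t+O\big(M^2(M\varrho)^{1/2}\big),
\end{equation}
where the infimum is over relaxed systems from $z$. By \eqref{eq:average} the
infimum is at most $CM(1+|P|)$ in absolute value. This proves \eqref{eq:M2}.

\emph{Step 3: the limit.} Let $h=H(\cdot,P)-H(z,P)$. Approximating $P$ by rational
vectors and using $[\Phi]_{r,z}\le M$, we see that $[h]_{r,z}$ is bounded for
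$r\le R$ and tends to zero with $r$. By \eqref{eq:average}, and since
$\E e^{-\lambda(\tau-s)}\le C16^{-n}$,
\[
\lambda\,\E\int_s^\tau e^{-\lambda(t-s)}H(t,X_t,P)\md t\longrightarrow H(z,P)
\]
uniformly over relaxed systems. We always have
$\gamma_t+\beta_t\cdot P\ge H(t,X_t,P)$. For each $\delta>0$, measurable selection
and Theorem~\ref{thm:feedback}(i) provide a system with
$\gamma_t+\beta_t\cdot P\le H(t,X_t,P)+\delta$. So the infimum in \eqref{eq:key}
tends to $H(z,P)$.
\end{proof}

Higher integrability now follows by a standard interpolation argument.

\begin{lemma}\label{lem:boot}
Let $2<p<\infty$. On an open subset of $\R^{1+d}$, suppose that $\Phi\in L^p_\loc$,
$u$ is bounded, $\nabla u\in L^2_\loc$, and $Lu$ is a function with
$|Lu|\le\Phi(1+|\nabla u|)$. Then $u\in W^{1,2}_{p/2,\loc}$ and
$\nabla u\in L^p_\loc$. If $p\ge d+2$, then $u\in W^{1,2}_{q,\loc}$ for all $q<d+2$,
and for $q=p$ if $p>d+2$.
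\end{lemma}

\begin{proof}
We use the $L^q$ estimates for the heat operator and the Gagliardo--Nirenberg
inequality
\begin{equation}\label{eq:GN}
\|\nabla v\|_{L^{2q}}^2\le C\|v\|_{L^\infty}\|D^2v\|_{L^q}.
\end{equation}
Suppose that $\nabla u\in L^\sigma_\loc$ with $2\le\sigma<p$. Then $Lu\in L^q_\loc$
with $1/q=1/p+1/\sigma<1$. Hence $u\in W^{1,2}_{q,\loc}$ and
$\nabla u\in L^{2q}_\loc$. The number $1/(2q)$ is the midpoint of $1/p$ and
$1/\sigma$, so iteration reaches every $q<p/2$.

Let $v=\eta u$ with a smooth cutoff $\eta\ge0$ supported in a compact set $E$. Then
\[
|Lv|\le\Phi|\nabla v|+G,\qquad G=C(1+\Phi+|\nabla u|)\one_E\in L^{p/2}.
\]
Thus $\|D^2v\|_{L^q}\le C\|\Phi\|_{L^{2q}(E)}\|D^2v\|_{L^q}^{1/2}+C$, with $C$ bounded
as $q\uparrow p/2$. The endpoint case follows.

Now let $p\ge d+2$, so that $G\in L^{d+2}$. Write $Lv=B\cdot\nabla v+G'$ with
$|B|\le\Phi\one_E$ and $|G'|\le G$. Let $L^{-1}$ be the inverse of $L$ given by the
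heat potential. For $1<q<d+2$, the parabolic Hardy--Littlewood--Sobolev inequality
shows that $B\cdot\nabla L^{-1}$ has norm at most $C_q\|\Phi\|_{L^{d+2}(E)}$ on $L^q$.
If $E$ is small, this operator is a contraction both on $L^q$ and on $L^{(d+2)/2}$.
The function $Lv$ belongs to the latter space, so it is given by the Neumann series
and belongs to $L^q$.

Finally, if $p>d+2$, the embedding theorems give $\nabla u\in L^\sigma_\loc$ for all
finite $\sigma$. Then $Lu\in L^q_\loc$ for some $q>d+2$, so $\nabla u$ is locally
bounded and $Lu\in L^p_\loc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} {\rm ii)--iv)} and
Theorem~\ref{thm:feedback} {\rm(iii)}]
\emph{Part} ii). By the Hardy--Littlewood maximal theorem, $M\in L^q_\loc$ for every
$q<p$. In particular $M^2\in L^1_\loc$. By \eqref{eq:taylor}, the spatial difference
quotients of $V$ are dominated by $CM$ and converge a.e. Hence
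$\nabla V=P\in L^2_\loc$. Almost every $z$ satisfies the hypotheses of
Lemma~\ref{lem:generator}, so dominated convergence gives
\[
LV^\lambda=\lambda(V^\lambda-V)\longrightarrow-H(\cdot,\nabla V)
\quad\text{in }L^1_\loc(\R^{1+d}).
\]
Since $V^\lambda\to V$ in $L^1_\loc$, we conclude that $\HH[V]=0$ on $\R^{1+d}$.
Lemma~\ref{lem:boot} gives the stated regularity.

\emph{Part} iii). Let $\Sigma=\{z:\limsup_{r\to0}r[\Phi]_{r,z}>0\}$. By H\"older's
inequality,
\[
\big(r[\Phi]_{r,z}\big)^p\le Cr^{-(d+2-p)}\int_{D_r(z)}\Phi^p .
\]
For $F\in L^1_\loc$ and $0<\kappa<d+2$, the Vitali covering lemma shows that
$r^{-\kappa}\int_{D_r(z)}|F|\to0$ for $\mathcal P^\kappa$-a.e.\ $z$; compare
\cite{CKN}. Thus $\mathcal P^{d+2-p}(\Sigma)=0$, and Lemma~\ref{lem:pointwise}(a)
applies off $\Sigma$.

\emph{Part} iv). If $p\ge d+2$, the same inequality shows that $\Sigma$ is empty, so
$V$ is continuous. Its Sobolev regularity follows from Lemma~\ref{lem:boot}.

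Let $u$ be any Sobolev solution. By Lemma~\ref{lem:boot}, $u\in W^{1,2}_{m,\loc}$.
Hence $u$ has a continuous version, which vanishes at $t=T$, and
$\nabla u\in L^{m(d+2)}_\loc$. Since
\[
\frac1{d+2}+\frac1{m(d+2)}=\frac1m,
\]
the mollifications $u_n$ of $u$ satisfy
$|Lu_n-Lu|+\Phi|\nabla u_n-\nabla u|\to0$ in $L^m_\loc$. They also converge locally
uniformly. Take a $\Phi$-process from $(s,x)$ with $s>0$, and let $\tau_R$ be the
minimum of $T$ and its exit time from $B_R$. It\^o's formula for $u_n$ and
Lemma~\ref{lem:krylov} yield
\begin{equation}\label{eq:verify}
u(s,x)=\E\Big[u(\tau_R,X_{\tau_R})+\int_s^{\tau_R}
\big(H(t,X_t,\nabla u)-\beta_t\cdot\nabla u\big)\md t\Big].
\end{equation}
For an admissible system the integrand is at most $\gamma_t$. Letting $R\to\infty$
gives $u(s,x)\le J$. For a closed-loop system of an $\eps$-minimizer of
$b\cdot\nabla u+f$, the integrand is at least $\gamma_t-\eps$, so
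$J\le u(s,x)+\eps(T-s)$. Such systems exist by Theorem~\ref{thm:feedback}(i). Hence
$u=V$ for $s>0$. For $u=V$ the computation is also valid at $s=0$, and it proves
Theorem~\ref{thm:feedback}(iii).
\end{proof}

\section{Mollification Scheme and Its Limit}\label{sec:moll}

Let $\zeta\in C_c^\infty(\R^{1+d})$ be nonnegative with integral one, and let
$\zeta_\eps=\eps^{-d-1}\zeta(\cdot/\eps)$. As in \cite{DW}, set
$(b_\eps,f_\eps)(\cdot,a)=\zeta_\eps*(b,f)(\cdot,a)$. Let $H_\eps$ and $V_\eps$ be the
corresponding Hamiltonian and value function on $Q_T$. The envelope is
$\Phi_\eps=\zeta_\eps*\Phi\le\zeta_\eps*\Phi_0+N_0$, so the constant in
Lemma~\ref{lem:krylov}(i) does not depend on $\eps$.

Since $L^1_\loc$ is separable, there is a countable set $A_0\subset A$ such that the
functions $(b,f)(\cdot,a)$ with $a\in A_0$ are $L^1_\loc$-dense among those with
$a\in A$. Let $H_0$ and $V_0$ be the Hamiltonian and the value function with actions
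restricted to $A_0$. Clearly $V_0\ge V$.

\begin{theorem}\label{thm:moll}
Under Assumption~\ref{ass}, $\liminf_{\eps\to0}V_\eps\ge V_0$ on $Q_T$. If
$p\ge d+2$, then $V_\eps\to V_0$ locally uniformly. In this case $V_0=V$ if and only
if $H_0(\cdot,\nabla V)=H(\cdot,\nabla V)$ a.e.
\end{theorem}

\begin{proof}
Convergence in $L^1_\loc$ implies pointwise convergence of mollifications. So the
infimum defining $H_\eps$ may be taken over $A_0$. For $a\in A_0$ it follows that
\[
\zeta_\eps*H_0(\cdot,P)\le H_\eps(\cdot,P)\le b_\eps(\cdot,a)\cdot P+f_\eps(\cdot,a).
\]
Hence, for a.e.\ $z$, we have $H_\eps(z,P)\to H_0(z,P)$ for all rational $P$. The
Lipschitz bound in $P$ extends this to all $P$.

Let $w$ be a Lipschitz subsolution for $H_0$, or let $w=V_0$ if $p\ge d+2$. Then
\[
e_\eps:=|H_\eps(\cdot,\nabla w)-H_0(\cdot,\nabla w)|\le(\Phi_\eps+\Phi)(1+|\nabla w|).
\]
In both cases the right side converges in $L^m_\loc$, so $e_\eps\to0$ in $L^m_\loc$.

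Take any system for the mollified problem, started in a fixed bounded set, and
denote its cost by $J_\eps$. Lemma~\ref{lem:krylov}(i) gives $\PP(\tau_R<T)\le C/R$
and $\E\int_{\tau_R}^T\Phi_\eps\md t\le CR^{-1/2}$ for large $R$. Stop at $\tau_R$,
and use \eqref{eq:submart} in the first case and \eqref{eq:verify} in the second. We
obtain
\[
w(s,x)\le J_\eps+E_{\eps,R},\qquad
E_{\eps,R}=C\|e_\eps\|_{L^m([0,T]\times B_R)}+CR^{-1/2},
\]
where $C$ may depend on $w$. Take the infimum over systems, and let $\eps\to0$ and
then $R\to\infty$. The first assertion follows from Theorem~\ref{thm:main} i),
applied to $A_0$.

If $p\ge d+2$, apply \eqref{eq:verify} also along a closed-loop system of a
$\delta$-minimizer of $b_\eps\cdot\nabla V_0+f_\eps$. This gives
$V_\eps\le V_0+E_{\eps,R}+\delta T$. Thus $|V_\eps-V_0|\le E_{\eps,R}$ on the bounded
set, which proves the convergence. The last assertion follows from the equations
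for $V$ and $V_0$ and the uniqueness in Theorem~\ref{thm:main} iv).
\end{proof}

\appendix
\section{A Barrier and a Comparison Principle}\label{app:A}

We rely on the following inequality of Krylov \cite[Lemma~4.1]{Kr1}. Let
$X_t=x+\int_s^t\beta_u\md u+\sqrt2(W_t-W_s)$, where $\beta$ is any progressively
measurable process that is a.s.\ integrable in time. Let $\tau\ge s$ be a bounded
stopping time and $B=\E\int_s^\tau|\beta_t|\md t$. Then, for Borel $h$,
\begin{equation}\label{eq:krylov}
\E\int_s^\tau|h(t,X_t)|\md t
\le C(d)\big(\sqrt{\E(\tau-s)}+B\big)^{d/m}\|h\|_{L^m(\R^{1+d})}.
\end{equation}

The paper \cite{Kr1} assumes $d\ge2$, so we add the argument for $d=1$. Let
$(X',\tau')$ be an independent copy, let $\mathsf g_\delta$ be the heat kernel, and
let $\mu_t=\PP(X_t\in\cdot\,,\,t<\tau)$. The function
$\varphi=|\cdot|*\mathsf g_{2\delta}$ has $|\varphi'|\le1$ and
$\varphi''=2\mathsf g_{2\delta}$. It\^o's formula for $\varphi(X-X')$ gives
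\[
\int_s^\infty\|\mu_t*\mathsf g_\delta\|_{L^2}^2\md t
=\E\int_s^{\tau\wedge\tau'}\mathsf g_{2\delta}(X_t-X'_t)\md t
\le C\big(\sqrt{\E(\tau-s)}+B\big).
\]
Letting $\delta\to0$ and using the Cauchy--Schwarz inequality proves
\eqref{eq:krylov}.

\begin{lemma}[Barrier]\label{lem:barrier}
For each $h\in Y$ there is $\psi\in\CC$ such that
\[
L\psi-\Phi|\nabla\psi|\ge|h|,\qquad-C\|h\|_Y\le\psi\le0,\qquad\psi(T,\cdot)=0,
\]
where $C$ depends only on $d$, $T$ and $\Phi$.
\end{lemma}

\begin{proof}
First let $0\le G\in C_c^\infty(\R^{1+d})$ with $\|G\|_{L^m}=1$. Define
\[
\psi_n(s,x)=\inf_{|\beta|\le n}\E\int_s^T\big(|\beta_t|-G(t,X_t)\big)\md t .
\]
This is a classical control problem with smooth data, so by \cite[Chapter~IV]{FS}
\[
L\psi_n=G+n(|\nabla\psi_n|-1)^+,\qquad\psi_n(T,\cdot)=0 .
\]
The choice $\beta=0$ gives $\psi_n\le0$. Since $d/m<1$, inequality \eqref{eq:krylov}
gives
\[
\psi_n\ge\inf_{B\ge0}\big\{B-C(\sqrt T+B)^{d/m}\big\}\ge-C(d,T).
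\]
Translating controls shows that the $\psi_n$ are Lipschitz in $(s,x)$, with a
constant that depends on $G$ but not on $n$. They therefore decrease locally
uniformly to some $\psi\in\CC$ with $L\psi\ge G$. Testing the equation shows that
$(|\nabla\psi_n|-1)^+\to0$ in $L^1_\loc$, so $|\nabla\psi|\le1$.

Next let $0\le G\in L^m$. By approximating successive remainders, we find
$0\le G_k\in C_c^\infty$ with $G\le\sum_kG_k$ a.e.\ and
$\sum_k\|G_k\|_{L^m}\le2\|G\|_{L^m}$. Summing the corresponding functions gives
$\psi\in\CC$ with $\psi(T,\cdot)=0$ and
\[
L\psi\ge G,\qquad|\nabla\psi|\le2\|G\|_{L^m},\qquad-C\|G\|_{L^m}\le\psi\le0 .
\]

Finally, by homogeneity we may assume that $\|h\|_Y=1/8$. Then $|h|\le h_0+1$ with
$h_0\ge0$ and $\|h_0\|_{L^m}\le1/4$. Use \eqref{eq:split} with
$\|\Phi_0\|_{L^m}\le1/4$, and take $\psi$ for $G=h_0+\Phi_0$. Then
$|\nabla\psi|\le1$, and $\psi-(N_0+1)(T-t)$ has the required properties.
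\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
If $w$ is a Lipschitz subsolution and $u$ is a supersolution, then $w\le u$.
\end{lemma}

\begin{proof}
Suppose that $N=\sup(w-u)>0$. Let $\chi_R$ be as in the proof of
Proposition~\ref{prop:dual}. Let $\psi$ be the barrier for
$h=N(|\Delta\chi_R|+\Phi|\nabla\chi_R|)$, so that $-C/R\le\psi\le0$. The function
\[
\phi=w-N\chi_R+\psi-\delta(T-t)
\]
belongs to $\CC$ and satisfies $\HH[\phi]\ge\delta$. We have $u-\phi\ge0$ when $t=T$
or $|x|\ge2R$. For large $R$ and small $\delta>0$, the function $u-\phi$ is negative
somewhere. Being lower semicontinuous, it attains its minimum at a point with $t<T$.
This contradicts Definition~\ref{def}(b).
\end{proof}

\section{Proofs of Lemmas~\ref{lem:krylov} and~\ref{lem:ito}, and Counterexamples}
\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:krylov}]
Applied under regular conditional distributions, \eqref{eq:krylov} also holds
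conditionally on $\F_\sigma$, on intervals that start at a stopping time $\sigma$. We
may assume that $B<\infty$, by stopping when $\int|\beta|$ reaches $n$ and letting
$n\to\infty$ at the end.

(i) By \eqref{eq:krylov}, $B\le N_0T+C(\sqrt T+B)^{d/m}\|\Phi_0\|_{L^m}$. Since
$d/m<1$, this bounds $B$, and hence $\E\sup|X_t-x|$. In the same way
$\E[\int_t^T|h|\md u\,|\,\F_t]\le C\|h\|_Y$ for each $t$. The second moment is
$2\,\E\int_s^T|h|\,\E[\int_t^T|h|\md u\,|\,\F_t]\md t\le C\|h\|_Y^2$.

(ii) By scaling we may take $r=1$. The conditional expectation $B$ of
$\int_\sigma^\tau|\beta|$ satisfies $B\le C\eps(\sqrt2+B)^{d/m}$, so $B\le C\eps$.
Now \eqref{eq:krylov}, applied to $h\one_{D_1(z)}$, gives the first bound. If
$\tau-\sigma\le\delta\le1/2$, then $X$ has moved by at least $1/2$. So either the
drift or the noise has contributed at least $1/4$, and
$\PP(\tau-\sigma\le\delta\,|\,\F_\sigma)\le C\eps+Ce^{-c/\delta}$. Taking
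$\delta=1/(2\sqrt\lambda)$ proves the second bound for $\lambda\ge1$. For $\lambda<1$
it is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
Mollify $w$ and $g$ with a kernel that uses only later times. On a compact cylinder
$D'\subset D$ with base point $(s,x)$, the mollifications satisfy $Lw_n\ge g_n$ for
large $n$. Moreover, $w_n\to w$ uniformly on $D'$, and
$|g_n-g|+\Phi|\nabla w_n-\nabla w|\to0$ in $L^m(D')$ by dominated convergence. It\^o's
formula gives the assertion for $(w_n,g_n)$ up to the exit time from $D'$, and
Lemma~\ref{lem:krylov}(i) allows us to let $n\to\infty$. Then let $D'$ increase to
$D$. The processes are dominated by an integrable variable, because $w$ and
$\nabla w$ are bounded.
\end{proof}

The four examples below prove Proposition~\ref{prop:sharp}. In all of them $T=2$,
and in the first three $A$ is a single point. Put
\[
r(u)=N\sqrt u\,\log(e^2/u),\qquad0<u\le1 .
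\]
This function is increasing. By the law of the iterated logarithm we can fix $N$ so
that
\begin{equation}\label{eq:lil}
\PP\big(\sqrt2\,|W_u|<r(u)/2\ \text{ for all }u\in(0,1]\big)\ge3/4 .
\end{equation}

\begin{example}[Failure of uniqueness for $p<d+2$]\label{ex:funnel}
Let $f=0$, so that $V=0$. Let $b=0$ for $t\ge1$, and
\[
b(t,x)=-\frac{x}{1-t}\,\one_{\{|x|<r(1-t)\}},\qquad t<1 .
\]
Then $\int|b|^p\le C\int_0^1r(u)^{d+p}u^{-p}\md u<\infty$ for every $p<d+2$. The drift
is bounded on $[0,t]\times\R^d$ for $t<1$, and $\sup_x|b(t,x)|$ is integrable in $t$.
So the SDE has a unique law from each $(s,x)$. Put $\pi(s,x)=\PP_{s,x}(X_1=0)$ for
$s<1$, and $\pi=0$ for $s\ge1$.

We claim that $\pi>0$ for $s<1$. The Brownian bridge with drift $-x/(1-t)$ ends at
$0$. By the law of the iterated logarithm, for some $t_1\in(s,1)$ it stays in
$\{|x|<r(1-t)\}$ on $[t_1,1)$ with positive probability. On $[s,t_1]$ the laws of the
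bridge and of $X$ are equivalent, and inside this region the two drifts agree. The
claim follows.

By the Markov property and the theory for bounded drifts, $\pi$ is a
$W^{1,2}_{2,\loc}$ solution of $L\pi+b\cdot\nabla\pi=0$ for $t<1$. Test with
$\eta(x)^2\pi$, and use $0\le\pi\le1$ and $b\in L^2$. This shows that
$\nabla\pi\in L^2_\loc$ up to $t=1$. Also $\pi(t,x)\to0$ as $t\uparrow1$ for $x\ne0$,
since the displacement of $X$ on $[t,1]$ tends to zero in probability. So the
equation holds across $t=1$, and $c\pi$ is a Sobolev solution for every $c\in\R$.
\end{example}

\begin{example}[Discontinuity and optimal exponents]\label{ex:split}
Let $d+1\le p<d+2$ and $0\le\kappa<d+2-p$, with $\kappa=0$ if $d=1$. Let
$E\subset\{x_1=0\}$ be a self-similar Cantor set of dimension $\kappa$, or a point if
$\kappa=0$. For small $\delta$, its $\delta$-neighborhood in that hyperplane has
measure comparable to $\delta^{d-1-\kappa}$. For $0<u\le1$ set
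\[
f(1+u,x)=\pm1\quad\text{if }\operatorname{dist}(x\mp2r(u)e_1,E)<r(u),\qquad
b(1+u,x)=2r'(u)f(1+u,x)\,e_1 .
\]
Elsewhere let $b=f=0$. Then $f\in L^p$, and
$\int|b|^p\le C\int_0^1r(u)^{d-\kappa}r'(u)^p\md u<\infty$ because $\kappa<d+2-p$.

Start at $(1+u,\,y\pm2r(u)e_1)$, where $\operatorname{dist}(y,E)<r(u)/2$ and
$u\le1/2$. As long as it stays in the tube $\{f=\pm1\}$, any solution equals
$y\pm2r(t-1)e_1+\sqrt2(W_t-W_{1+u})$. By \eqref{eq:lil} and the monotonicity of $r$,
it stays there until time $2$ with probability at least $3/4$. Therefore
\[
\pm V\big(1+u,\,y\pm2r(u)e_1\big)\ge\tfrac12(1-u)\ge\tfrac14 .
\]
So every version of $V$ is discontinuous on $\{1\}\times E$, a set of dimension
$\kappa$. Integrating along lines parallel to $e_1$ also gives, for small $u$ and a
large fixed $R$,
\[
\int_{B_R}|\nabla V(1+u,x)|^q\md x\ge c\,r(u)^{d-\kappa-q}.
\]
This is not integrable at $u=0$ if $q>d+2-\kappa$. For $d\ge2$ we may take $\kappa$
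arbitrarily close to $d+2-p$. Hence, for any given $q>p$, we can arrange that
$\nabla V\notin L^q_\loc$. By \eqref{eq:GN}, then $V\notin W^{1,2}_{q/2,\loc}$.
\end{example}

\begin{example}[The critical exponent]
Let $\varrho=(|x|^4+(t-1)^2)^{1/4}$ and $u=\eta\,x_1\log\varrho$, where the smooth
cutoff $\eta$ is supported in $D_{1/2}(1,0)$ and equals one near $(1,0)$. Near that
point, $\partial_1u=\log\varrho+O(1)$ and $|Lu|\le C/\varrho$. Put
$b=-(Lu/\partial_1u)e_1$ in a small punctured neighborhood of $(1,0)$ and $b=0$
elsewhere, and put $f=-Lu-b\cdot\nabla u$. Then $f$ is bounded with compact support,
and $b\in L^{d+2}$ because $|b|\le C/(\varrho|\log\varrho|)$. By
Theorem~\ref{thm:main} iv), $V=u$. Near $(1,0)$ the Hessian $D^2u$ is nonzero and
parabolically homogeneous of degree $-1$, so it is not in $L^{d+2}_\loc$.
\end{example}

\begin{example}[Infinite value for $p<d+1$]\label{ex:infty}
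Let $A$ be the closed unit ball of $\R^d$. For $t\le1$ use the coefficients of
Example~\ref{ex:funnel}, whatever the action. For $t=1+u>1$ put
\[
\Psi=2d\,(|x|^2+u^2)^{-1/2},\qquad b=\Psi a,\qquad f=-\Psi .
\]
The envelope belongs to $L^p+L^\infty$ for every $p<d+1$. For $\delta>0$, the bounded
smooth drift $-2d\,x/(|x|^2+(u+\delta)^2)$ comes from a feedback control. Start it at
$(1,0)$, and write $R_u^2=|X_{1+u}|^2+(u+\delta)^2$. It\^o's formula gives
\[
0\le\E|X_{1+u}|^2=-2d\,u+4d\int_0^u\E\frac{(v+\delta)^2}{R_v^2}\md v .
\]
So the last integral is at least $u/2$. Integrating by parts against the decreasing
weight $1/(v+\delta)$, we get
\[
\E\int_0^1\frac{\mathrm dv}{R_v}
\ge\int_0^1\frac1{v+\delta}\,\E\frac{(v+\delta)^2}{R_v^2}\md v
\ge\frac12\log\Big(1+\frac1\delta\Big).
\]
The cost from $(1,0)$ is therefore at most $-d\log(1+1/\delta)$. Since $f\le0$, the
same feedback gives $V(s,x)\le-\pi(s,x)\,d\log(1+1/\delta)$ for every $s<1$. Letting
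$\delta\to0$ shows that $V=-\infty$ on $[0,1)\times\R^d$.
\end{example}

\end{document}
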